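\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Sharp Threshold for Simulating Repulsive Pairwise Auto-Models on the Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bivariate exponential conditionals distribution is the simplest of Besag's auto-models with repulsive pairwise
interactions.  We determine which exponential families on $[0,\infty)$ yield such models that can be simulated in high
dimensions at every fixed interaction strength.  Let $m(\theta)$ and $v(\theta)$ be the mean and variance of the family at
rate $\theta>0$, and let $a_c$ be the positive part of $\sup_\theta\{\theta-m(\theta)/v(\theta)\}$.  If the baseline rates
stay a fixed distance above $a_c$ and the total interaction at each site is bounded, by however large a constant, then the
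Gibbs sampler on $n$ variables has relaxation time $O(n)$ on every graph.  At every baseline rate in $(0,a_c)$, approximate
simulation is NP-hard for suitable fixed interactions on graphs of bounded degree.  Thus, if ${\rm NP}\neq{\rm RP}$, a family
has no hard regime exactly when $\theta m(\theta)$ is nondecreasing.  No density or convexity assumption is made.

{\bf Keywords:} Auto-model; computational threshold; exponential conditionals; Gibbs sampler; simulation.
\end{abstract}

\section{Introduction}
Besag (1974) constructed joint distributions whose conditionals all belong to a prescribed exponential family.  Let $\mu$ be a
measure on $[0,\infty)$ with at least two points in its support, and suppose that $L(\theta)=\int e^{-\theta x}\mu(dx)$ is
finite for $\theta>0$.  Write $\mu_\theta(dx)=e^{-\theta x}\mu(dx)/L(\theta)$, and let $m(\theta)$ and $v(\theta)=-m'(\theta)$
be the mean and variance of $\mu_\theta$.  The repulsive auto-model on $n$ sites is
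\begin{equation}
\pi(dx)\propto \exp\Big\{-\sum_{i} a_ix_i-W(x)\Big\}\prod_{i}\mu(dx_i),\qquad W(x)=\sum_{i<j}J_{ij}x_ix_j,
\label{model}
\end{equation}
with baseline rates $a_i>0$ and interactions $J_{ij}=J_{ji}\geq 0$, $J_{ii}=0$.  Given the other coordinates, $X_i$ has law
$\mu_{\Theta_i}$, where $\Theta_i=a_i+\sum_jJ_{ij}X_j$.  Taking $n=2$ and Lebesgue measure gives the bivariate exponential
conditionals (BEC) distribution of Arnold and Strauss (1988).  There, and whenever $L$ is infinite on the negative axis,
integrability forces $J_{ij}\geq 0$.

Yu (2009) showed that strong dependence is no obstacle to simulating the BEC distribution: a suitable rejection algorithm
accepts at least 70\% of its proposals at all parameter values.  We ask for which families strong dependence remains harmless
when the number of variables grows.  This fails for Bernoulli variables, where strong repulsion produces the hard-core model
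and simulation becomes NP-hard (Dyer et al., 2002; Sly, 2010).

Several approaches give partial answers.  Coupling from the past has been applied to auto-gamma and related models
(M{\o}ller, 1999; Wilson, 2000).  The contraction condition of Dobrushin (1970) allows a general $\mu$, but restricts the size
of $J$.  If $\mu$ becomes log-concave under the substitution $x=e^t$, then so does (\ref{model}), and log-concave sampling
methods apply (Lov\'asz and Vempala, 2007).  For two-valued variables, sharp thresholds are known (Weitz, 2006; Li et al., 2013;
Sly and Sun, 2014).  We know of no earlier criterion that is necessary and sufficient for arbitrary $\mu$.

The answer is determined by the number
\begin{equation}
a_c=\max\Big\{0,\ \sup_{\theta>0}\Big(\theta-\frac{m(\theta)}{v(\theta)}\Big)\Big\}\in[0,\infty].
\label{ac}
\end{equation}
Section 2 shows that, for baseline rates above $a_c$, the Gibbs sampler relaxes in $O(n)$ steps on every graph and at every
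fixed interaction strength.  Section 3 shows that, at every baseline rate below $a_c$, some fixed interaction strength makes
the Gibbs sampler exponentially slow and approximate simulation NP-hard.  In particular, the first alternative holds for all
positive baseline rates if and only if
\begin{equation}
\theta v(\theta)\leq m(\theta),\quad \theta>0,
\label{C}
\end{equation}
that is, if and only if $\theta m(\theta)$ is nondecreasing.  The exponential and gamma families are precisely those for which
(\ref{C}) is an identity.  Section 4 computes $a_c$ for a number of other families.

\section{Simulation Above the Threshold}
We assume that variates from the univariate laws $\mu_\theta$ are available.  The rejection method of Arnold and Strauss
(1988) extends to (\ref{model}) as follows; see also Chen et al.\ (2024).

\medskip\noindent
{\bf Algorithm A.}
\begin{description}
\item[Step 1.] Generate independent $X_i\sim\mu_{a_i}$, $1\leq i\leq n$.
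\item[Step 2.] With probability $e^{-W(X)}$ return $X$; otherwise start again.
\end{description}

Even for $n/2$ independent copies of one interacting pair, the acceptance rate is exponentially small in $n$.  We therefore
use the product law only to start a Gibbs sampler.  Suppose $a_i>a_c$ for all $i$, and put
\begin{equation}
m_i=m(a_i),\qquad \sigma_i=\sum_jJ_{ij}m_j,\qquad \delta=\max_i\ \sigma_i\max\Big\{m_i,\ \frac1{a_i-a_c}\Big\}.
\label{delta}
\end{equation}
For the BEC distribution, $\delta=J_{12}/(a_1a_2)$ is the usual dependence parameter.  In general $\delta$ stays bounded if
the row sums of $J$ are bounded and the $a_i$ stay a fixed distance above $a_c$.  Let
$$K(\delta)=12e^{\delta}(1+24\delta^2e^{\delta})^{\delta},$$
and fix a tolerance $0<\epsilon<1$.

\medskip\noindent
{\bf Algorithm B.}
\begin{description}
\item[Step 0.] Set $T=\lceil nK(\delta)\{n\delta/2+\log(1/\epsilon)\}\rceil$.
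\item[Step 1.] Generate independent $X_i\sim\mu_{a_i}$, $1\leq i\leq n$.  If $W(X)>n\delta$, repeat this step.
\item[Step 2.] Do the following $T$ times: pick a site $i$ uniformly at random and replace $X_i$ by a draw from
$\mu_{\Theta_i}$.  Return $X$.
\end{description}

\begin{theorem}
If $a_i>a_c$ for all $i$, then every $F\in L^2(\pi)$ satisfies
\begin{equation}
\Var(F)\leq K(\delta)\sum_{i=1}^n E\Var(F\mid X_j,\ j\neq i).
\label{poincare}
\end{equation}
Equivalently, the update in Step 2 has spectral gap at least $1/\{nK(\delta)\}$.  Algorithm B executes Step 1 at most twice on
average, and the law of its output is within $\epsilon$ of $\pi$ in total variation.
\end{theorem}

The constant depends on $\mu$, $n$ and the graph only through $\delta$.  Replacing $\mu(dx)$ by $e^{-a_cx}\mu(dx)$ and $a_i$
by $a_i-a_c$ changes neither $\pi$, nor $\delta$, nor the algorithm, and the new measure satisfies (\ref{C}).  For the rest of
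this section we may therefore assume (\ref{C}), that is, $a_c=0$.

Call a function $F$ on $[0,\infty)^n$ {\it $a$-Lipschitz} if
$$|F(x)-F(x')|\leq\sum_i a_i|x_i-x_i'|.$$
We write $\rho(F)$ for the mean of $F$ under a law $\rho$.  All moments of $\pi$ are finite, because $\pi$ has a bounded
density with respect to $\prod_i\mu_{a_i}$.

The following covariance inequality is the main step.  For $n=1$ and $F(x)=a_1x$ it is just (\ref{C}), so it says that
(\ref{C}) passes from one variable to every model without loss.  Recursion on a deleted site is familiar from Weitz (2006) and
Michelen and Perkins (2023).  Here the induction closes because conditioning on $X_k=y$ raises the other baseline rates, and
this enlarges the class of admissible test functions by exactly the amount required.

\begin{proposition}
Assume (\ref{C}).  For every model (\ref{model}), every $a$-Lipschitz $F$ and every site $k$,
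\begin{equation}
|\Cov(F,X_k)|\leq EX_k.
\label{cov}
\end{equation}
In particular, $\sum_i a_i|\Cov(X_i,X_k)|\leq EX_k$, whatever the size of $J$.
\end{proposition}

{\it Proof.}  We use induction on $n$.  Put $U=\sum_jJ_{kj}X_j$.  For $y\geq 0$, let $\rho^y$ be the model on the sites
$j\neq k$ with baseline rates $a_j+yJ_{kj}$.  This is the conditional law given $X_k=y$, and
$$\frac{d}{dy}\rho^y(G)=-\Cov_{\rho^y}(G,U)$$
for any $G$ of at most linear growth.  In particular $s(y)=\rho^y(U)$ has derivative $-\Var_{\rho^y}(U)$.

Let $F_u$ denote $F$ with its $k$th argument fixed at $u$.  The functions $yU\pm F_u$ are Lipschitz with constants
$a_j+yJ_{kj}$, which are the baseline rates of $\rho^y$.  By the induction hypothesis,
$$\Cov_{\rho^y}(yU\pm F_u,\,X_j)\leq\rho^y(X_j),\quad j\neq k.$$
Multiplying by $J_{kj}$ and summing gives
\begin{equation}
|\Cov_{\rho^y}(F_u,U)|\leq s(y)-y\Var_{\rho^y}(U)=\{ys(y)\}'.
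\label{step}
\end{equation}
If $n=1$ then $U=0$ and (\ref{step}) is trivial, so the remaining argument also starts the induction.

Define
$$f(y)=\rho^y(F_y)=E(F\mid X_k=y),\qquad g(y)=a_ky+ys(y)=E(\Theta_kX_k\mid X_k=y).$$
For $y<z$, integration of (\ref{step}) yields
$$|f(z)-f(y)|\leq|\rho^z(F_z-F_y)|+|\rho^z(F_y)-\rho^y(F_y)|\leq g(z)-g(y).$$
Thus $g+f$ and $g-f$ are nondecreasing, and both have nonnegative covariance with $X_k$.  It follows that
$$|\Cov(F,X_k)|=|\Cov(f(X_k),X_k)|\leq\Cov(g(X_k),X_k)=\Cov(\Theta_kX_k,X_k).$$
We now condition the other way, on all coordinates except $X_k$:
$$\Cov(\Theta_kX_k,X_k)=E\{\Theta_kv(\Theta_k)\}+\Cov\big(\Theta_km(\Theta_k),\,m(\Theta_k)\big).$$
By (\ref{C}) the first term is at most $Em(\Theta_k)=EX_k$.  The second is nonpositive, because $\theta m(\theta)$ is
nondecreasing and $m(\theta)$ is decreasing.  This proves (\ref{cov}).  For the last assertion take $F=\sum_i\pm a_ix_i$ with
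suitable signs. \qed

\medskip
By a {\it submodel} on $S\subseteq\{1,\ldots,n\}$ we mean a model on the sites of $S$ with the same interactions and with
baseline rates at least $a_j$.  Every conditional law of $X_S$ given $X_{S^c}$ is a submodel.  In any submodel
$EX_j\leq m_j$, since $m$ is decreasing.  For a submodel $\rho$ on $S$, a site $i\notin S$ and $t\geq 0$, put
$$U_i=\sum_{j\in S}J_{ij}X_j,\qquad h_{i,t}=e^{-tU_i},\qquad d\rho_{i,t}=h_{i,t}\,d\rho/\rho(h_{i,t}).$$
Each $\rho_{i,t}$ is again a submodel.  Differentiating in $t$ and applying Proposition 1, we obtain, for $a$-Lipschitz $G$,
\begin{equation}
\frac{|\Cov_\rho(G,h_{i,t})|}{\rho(h_{i,t})}=|\rho_{i,t}(G)-\rho(G)|\leq t\sigma_i.
\label{tilt}
\end{equation}

For finite state spaces, bounds on total influence lead to rapid mixing through spectral independence (Anari et al., 2020;
Chen et al., 2021; Chen and Feng, 2024).  Proposition 2 below is a bound of that kind.  To handle unbounded variables and
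unbounded degrees we complement it with Propositions 3 and 4, which are in the spirit of the martingale method of Lu and Yau
(1993).  Fix a bounded measurable $F$ and write
$$V(S)=E\Var(F\mid X_{S^c}).$$

\begin{proposition}
Under (\ref{C}), every set $S$ of sites satisfies
$$\sum_{i\in S}\{V(S)-V(S\setminus\{i\})\}\leq(1+\delta)V(S).$$
\end{proposition}

{\it Proof.}  Let $\rho$ be the law of $X_S$ given $X_{S^c}$.  On the mean-zero subspace of $L^2(\rho)$ consider the bounded,
positive, self-adjoint operator $RG=\sum_{i\in S}E_\rho(G\mid X_i)$.  Let $G$ be $a$-Lipschitz with mean zero.  By
(\ref{tilt}), applied on $S\setminus\{i\}$, the function $y\mapsto E_\rho(G\mid X_i=y)$ has Lipschitz constant at most
$a_i+\sigma_i\leq(1+\delta)a_i$.  Hence $RG/(1+\delta)$ is $a$-Lipschitz.

We pass to $L^2$ by a standard argument (e.g., Ollivier, 2009).  Every $a$-Lipschitz function has variance at most
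$\rho\{(\sum_{i\in S}a_iX_i)^2\}$, so $\|R^lG\|=O((1+\delta)^l)$ as $l\to\infty$.  The spectral measure of $G$ is therefore
supported in $[0,1+\delta]$.  Multiples of such $G$ are dense, so $\|R\|\leq 1+\delta$.  This means that
$$\sum_{i\in S}\Var_\rho\{E_\rho(F\mid X_i)\}\leq(1+\delta)\Var_\rho(F).$$
Average over $X_{S^c}$ and use the law of total variance. \qed

\begin{proposition}
Assume (\ref{C}).  Let $\rho$ be a submodel on $S$, let $G$ be a bounded function of $X_S$, and let $b_i\geq a_i$ for
$i\notin S$.  Then
\begin{equation}
\sum_{i\notin S}\int\rho(h_{i,t})\,\{\rho_{i,t}(G)-\rho(G)\}^2\,\mu_{b_i}(dt)\leq 2\delta^2\Var_\rho(G).
\label{bessel}
\end{equation}
\end{proposition}

{\it Proof.}  We use Schur's test.  Write $\xi=(i,t)$, let $M$ be the finite measure that equals $\mu_{b_i}(dt)$ for each
$i\notin S$, and put
$$u_\xi=t\sigma_i,\qquad c_\xi=\rho_\xi(G)-\rho(G).$$
If $u_\xi=0$ then $h_\xi=1$ and $c_\xi=0$, so these indices may be discarded.  The left side of (\ref{bessel}) is
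$B=\Cov_\rho(G,H)$, where $H=\int c_\xi h_\xi\,M(d\xi)$.  Since
$2|c_\xi c_\zeta|\leq c_\xi^2u_\zeta/u_\xi+c_\zeta^2u_\xi/u_\zeta$,
\begin{equation}
\Var_\rho(H)\leq\int\frac{c_\xi^2}{u_\xi}\Big\{\int u_\zeta|\Cov_\rho(h_\xi,h_\zeta)|\,M(d\zeta)\Big\}M(d\xi).
\label{schur}
\end{equation}
For fixed $\xi$ the inner integral equals $\Cov_\rho(h_\xi,H_\xi)$, where $H_\xi=\int\pm u_\zeta h_\zeta\,M(d\zeta)$ and the
sign is that of $\Cov_\rho(h_\xi,h_\zeta)$.  By (\ref{C}) and (\ref{delta}),
$$\sigma_i\int t^2\mu_{b_i}(dt)=\sigma_i\{m(b_i)^2+v(b_i)\}\leq\sigma_im_i(m_i+1/a_i)\leq 2\delta m_i.$$
Consequently
$$\Big|\frac{\partial H_\xi}{\partial x_j}\Big|\leq\sum_{i\notin S}J_{ij}\sigma_i\int t^2\mu_{b_i}(dt)
\leq 2\delta\sigma_j\leq 2\delta^2a_j.$$
By (\ref{tilt}), the inner integral in (\ref{schur}) is at most $2\delta^2u_\xi\rho(h_\xi)$.  Hence
$\Var_\rho(H)\leq 2\delta^2B$, and the Cauchy--Schwarz inequality gives $B^2\leq 2\delta^2B\Var_\rho(G)$. \qed

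\begin{proposition}
Under (\ref{C}), every set $S$ of sites satisfies
$$\sum_{i\notin S}\{V(S\cup\{i\})-V(S)\}\leq 6e^\delta\sum_{i\notin S}V(\{i\})+12\delta^2e^\delta\,V(S).$$
\end{proposition}

{\it Proof.}  Fix $i\notin S$ and condition on the coordinates outside $S\cup\{i\}$.  Put
$b_i=a_i+\sum_{l\notin S}J_{il}x_l$, which does not involve $x_i$.  Let $\nu$ be the law of $X_i$, and for each $y\geq 0$ let
$\rho^y$ be the submodel on $S$ obtained by setting $X_i=y$.  Then
$$d\rho^y\propto e^{-yU_i}d\rho^0,\qquad \nu(dy)\propto\rho^0(e^{-yU_i})\,\mu_{b_i}(dy).$$
The measure
$$\Omega(dy,dt)=\rho^y(e^{-tU_i})\,\nu(dy)\,\mu_{b_i}(dt)$$
is proportional to $\rho^0(e^{-(y+t)U_i})\mu_{b_i}(dy)\mu_{b_i}(dt)$, and so is symmetric.

Let $F_y$ denote $F$ with $X_i=y$, and let $f(y)=\rho^y(F_y)$.  Jensen's inequality gives
$\rho^y(e^{-tU_i})\geq e^{-t\sigma_i}$ and $\int e^{-t\sigma_i}\mu_{b_i}(dt)\geq e^{-m_i\sigma_i}\geq e^{-\delta}$.  Also
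$\int\{f(y)-f(t)\}^2\nu(dy)\geq\Var_\nu(f)$ for every $t$.  Therefore
$$e^{-\delta}\Var_\nu(f)\leq\int\{f(y)-f(t)\}^2d\Omega.$$
With $c(y,t)=\rho^{y+t}(F_y)-\rho^y(F_y)$ we have
$$f(y)-f(t)=\rho^{y+t}(F_y-F_t)-c(y,t)+c(t,y).$$
By the symmetry of $\Omega$,
\begin{equation}
e^{-\delta}\Var_\nu(f)\leq 3\int\rho^{y+t}\{(F_y-F_t)^2\}\,d\Omega+6\int c(y,t)^2d\Omega.
\label{split}
\end{equation}

Now average (\ref{split}) over the conditioned coordinates.  The left side becomes
$e^{-\delta}\{V(S\cup\{i\})-V(S)\}$.  The first integral on the right equals
$$\int\rho^y\Big\{\int(F_y-F_t)^2e^{-tU_i}\mu_{b_i}(dt)\Big\}\nu(dy).$$
Since $L$ is decreasing, $e^{-tU_i}\mu_{b_i}(dt)\leq\mu_{b_i+U_i}(dt)$, and the latter is the full conditional law of $X_i$.
The average of this integral is thus at most $2V(\{i\})$.  In the second integral, averaging over the conditioned coordinates
and over $y\sim\nu$ amounts to averaging over $X_{S^c}$.  We obtain the expectation of the $i$th term of (\ref{bessel}), with
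$\rho$ the law of $X_S$ given $X_{S^c}$ and with $G=F(\cdot,X_{S^c})$.  By Proposition 3 these expectations sum to at most
$2\delta^2V(S)$. \qed

\medskip
{\it Proof of Theorem 1.}  It suffices to prove (\ref{poincare}) for bounded $F$.  If $\delta=0$ the coordinates are
independent and the Efron--Stein inequality applies, so let $\delta>0$.  Put $D=\sum_iV(\{i\})$.  Let $S$ contain each site
independently with probability $p$, and let $\phi(p)$ be the mean of $V(S)$.  This is a nondecreasing polynomial with
$\phi(0)=0$ and $\phi(1)=\Var(F)$.  The left sides of Propositions 2 and 4 have means $p\phi'(p)$ and $(1-p)\phi'(p)$
respectively.  Writing $A=12\delta^2e^\delta$, we obtain
$$\phi'(p)\leq\frac{1+\delta}{p}\,\phi(p),\qquad \phi'(p)\leq 6e^\delta D+\frac{A}{1-p}\,\phi(p),\qquad 0<p<1.$$
Let $p_0=1/(1+2A)$, so that $Ap_0/(1-p_0)=1/2$.  Integrating the second inequality over $(0,p_0)$ gives
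$\phi(p_0)\leq 6e^\delta p_0D+\phi(p_0)/2$.  Integrating the first over $(p_0,1)$ then gives
$$\phi(1)\leq p_0^{-1-\delta}\phi(p_0)\leq 12e^\delta p_0^{-\delta}D=K(\delta)D.$$

Under $\pi_0=\prod_i\mu_{a_i}$ the mean of $W$ is $\sum_im_i\sigma_i/2\leq n\delta/2$, so Step 1 succeeds with probability at
least $1/2$.  Since $d\pi_0/d\pi=e^W\pi_0(e^{-W})\leq e^W$, the law of $X$ after Step 1 has density at most $2e^{n\delta}$ with
respect to $\pi$.  The update in Step 2 is an average of orthogonal projections in $L^2(\pi)$.  By (\ref{poincare}) its norm on
mean-zero functions is at most $1-1/\{nK(\delta)\}$.  The total variation error is therefore at most
$$\tfrac12(2e^{n\delta})^{1/2}\exp[-T/\{nK(\delta)\}]\leq\epsilon. \qed$$

\section{Hardness Below the Threshold}
The restriction on the baseline rates in Theorem 1 cannot be relaxed below $a_c$, either for the Gibbs sampler or, unless
${\rm NP}={\rm RP}$, for any other polynomial-time method.  To allow for finite precision, call a random vector $Y$ an
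{\it $r$-approximate sample} if it can be coupled with $X\sim\pi$ so that $\max_i|Y_i-X_i|\leq r$ with probability at least
$1/2$.

\begin{theorem}
Fix $0<a<a_c$, and let all baseline rates equal $a$.

{\rm (i)} There are $\lambda,c>0$ such that, on the complete bipartite graph with $N$ sites on each side and interaction
$\lambda/N$ on each edge, the Gibbs update has spectral gap $O(e^{-cN})$.

{\rm (ii)} There are $r>0$, an integer $\Delta$ and positive rationals $J_1,J_2$ with the following property.  Unless
${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm produces an $r$-approximate sample for every interaction matrix
that has entries in $\{0,J_1,J_2\}$ and at most $\Delta$ nonzero entries per row.
\end{theorem}

We follow the strategy of Dyer et al.\ (2002) and Sly (2010), in which the phases of a bipartite gadget encode a hard
optimization problem.  Our gadget is the model in (i).  Let $P_N$ be its law, and let $Z=(Z_1,Z_2)$ be the pair of averages
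over its two sides, so that $W=N\lambda Z_1Z_2$.  Let $I$ be the Cram\'er rate function of $\mu_a$.  It is convex, has compact
level sets, and satisfies
$$I'(m(\theta))=a-\theta,\qquad I''(m(\theta))=1/v(\theta),\qquad\theta>0.$$
Put
$$\Psi(z)=I(z_1)+I(z_2)+\lambda z_1z_2,\qquad z\in[0,\infty)^2,$$
and let ${\cal M}$ be its set of minimizers.  This set is nonempty, compact, and symmetric about the diagonal.

The function $-\lambda z_1z_2$ is continuous and bounded above on $[0,\infty)^2$.  By Cram\'er's theorem and Varadhan's lemma
(den Hollander, 2000, Chapters I and III), $Z$ obeys a large deviation principle under $P_N$ with rate function
$\Psi-\min\Psi$.  We need two consequences for open sets $O$:
\begin{equation}
\begin{array}{ll}
P_N(Z\notin O)<e^{-cN}\ \hbox{for some $c>0$ and all large $N$}, & \hbox{if }{\cal M}\subset O;\\[1mm]
P_N(Z\in O)=e^{-o(N)}, & \hbox{if }{\cal M}\cap O\neq\emptyset.
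\end{array}
\label{ldp}
\end{equation}
For general $\mu$ there may be more than two minimizers.  The next proposition shows that this does no harm.

\begin{proposition}
If $0<a<a_c$, then $\lambda>0$ can be chosen so that ${\cal M}$ misses the diagonal and $z_1z_2$ takes a single value $q$ on
${\cal M}$.  Let $d>0$ be the minimum of $|z_1-z_2|$ on ${\cal M}$, attained at a point $z^+$ with $z_1^+>z_2^+$ and at its
mirror image $z^-$.  Then, for $z,w\in{\cal M}$,
\begin{equation}
z\cdot w\geq 2q+d^2\,{\bf 1}\{(z_1-z_2)(w_1-w_2)>0\},
\label{edge}
\end{equation}
with equality if $z,w\in\{z^+,z^-\}$.
\end{proposition}

{\it Proof.}  By (\ref{ac}), $(\theta-a)v(\theta)>m(\theta)$ on some open interval of $\theta>a$.  As $\theta$ ranges over this
interval, the strictly increasing function $\lambda=(\theta-a)/m(\theta)$ also ranges over an open interval.  The minimum of
$\Psi$ is concave in $\lambda$, so we may choose $\lambda$ in that interval at which it is differentiable.  Each minimizer $z$
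provides a supporting line of slope $z_1z_2$.  Hence $z_1z_2$ is constant on ${\cal M}$.

The function $\Psi(u,u)$ is strictly convex, and its derivative at $u=m(\theta)$ is $2\{a-\theta+\lambda m(\theta)\}=0$.  The
only possible minimizer on the diagonal is therefore $(m(\theta),m(\theta))$.  At this point the second derivative of $\Psi$ in
the direction $(1,-1)$ is $2/v(\theta)-2\lambda<0$.  So ${\cal M}$ misses the diagonal.

Finally, put $s=z_1-z_2$ and $t=w_1-w_2$.  Then $z_1+z_2=(4q+s^2)^{1/2}$, and similarly for $w$.  By the Cauchy--Schwarz
inequality,
$$2\,z\cdot w=(4q+s^2)^{1/2}(4q+t^2)^{1/2}+st\geq 4q+|st|+st,$$
with equality when $|s|=|t|$.  This gives (\ref{edge}). \qed

\medskip
{\it Proof of Theorem 2.}  Take $\lambda$ from Proposition 5 and let $0<r<d/4$.  Let $O_+$ and $O_-$ be the open
$r$-neighborhoods, in the maximum norm, of the parts of ${\cal M}$ where $z_1>z_2$ and $z_1<z_2$ respectively.  Give the gadget
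the label $+$ if $Z\in O_+$, the label $-$ if $Z\in O_-$, and the label $0$ otherwise.  By (\ref{ldp}) there is $c>0$ such
that, for large $N$,
\begin{equation}
P_N(\hbox{label }0)<e^{-cN}.
\label{bad}
\end{equation}

(i) Since $z_1z_2$ is constant on ${\cal M}$, every $z\in{\cal M}$ with $z_1>z_2$ has $z_1\geq z_1^+$ and $z_2\leq z_2^+$.
A point of $O_+$ thus differs from a point of $O_-$ in both coordinates.  A Gibbs update changes only one coordinate of $Z$, so
it cannot move directly between these sets.  In equilibrium, the indicator of the label $+$ therefore changes in one step with
probability at most $2e^{-cN}$.  By symmetry its variance tends to $1/4$, and (i) follows.

(ii) We use the following theorem of Berman and Karpinski (1999).  There is $\eta>0$ such that, given a 3-regular graph with
$\ell$ edges and a number $k$, it is NP-hard to distinguish $C^*\geq k$ from $C^*<k-\eta\ell$, where $C^*$ is the size of a
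maximum cut.

Choose $r$ so small that moving each of two points $z,w\in{\cal M}$ by less than $r$ changes $z\cdot w$ by at most
$\eta d^2/4$.  Let $c$ be as in (\ref{bad}), put $Q=2q+d^2$, and fix a rational $\tau$ with $0<3Q\tau\leq c$.  Let $p_N$ be the
probability that $Z$ is at distance less than $r$ from $z^+$; it is the same for $z^-$.  By (\ref{ldp}) we can fix $N$ so that
(\ref{bad}) holds and
\begin{equation}
(3/p_N)\exp(-3N\tau\eta d^2/4)<1/4.
\label{good}
\end{equation}
With $N$ and the sets just defined held fixed, the probabilities in (\ref{bad}) and (\ref{good}) are continuous in $\lambda$.
We replace $\lambda$ in the gadget by a nearby rational number that preserves both inequalities.

Given a 3-regular graph with $h$ vertices and $\ell=3h/2$ edges, take one gadget for each vertex.  For each edge, join every
site on the first side of one gadget to every site on the first side of the other with interaction $\tau/N$, and do the same for
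the second sides.  The resulting model has $2Nh$ sites, $\Delta=4N$, $J_1=\lambda/N$ and $J_2=\tau/N$.  Its unnormalized
density with respect to $h$ independent copies of $P_N$ is $e^{-N\tau\Sigma}$, where
$$\Sigma=\sum_{{\rm edges}\ \{g,g'\}}Z^{(g)}\cdot Z^{(g')}.$$

Consider a labeling with $h_0$ zeros and with $C$ edges joining a $+$ to a $-$.  At most $3h_0$ edges meet a zero, and their
terms in $\Sigma$ are nonnegative.  By (\ref{edge}),
$$\Sigma\geq Q(\ell-3h_0)-d^2C-\eta d^2\ell/4.$$
Under independent gadgets this labeling has probability at most $e^{-cNh_0}$.  As $3Q\tau\leq c$, its unnormalized mass is at
most
$$\exp\{-N\tau(Q\ell-d^2C-\eta d^2\ell/4)\}.$$
On the other hand, placing the gadgets near $z^+$ or $z^-$ according to a maximum cut shows that the total mass is at least
$$p_N^h\exp\{-N\tau(Q\ell-d^2C^*+\eta d^2\ell/4)\}.$$
There are $3^h$ labelings, so (\ref{good}) gives
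$$\pi(C<C^*-\eta\ell)\leq(3/p_N)^h\exp(-N\tau\eta d^2\ell/2)<1/4.$$

Given an $r$-approximate sample $Y$, divide the vertices according to which side of their gadget has the larger average of $Y$.
If $\max_i|Y_i-X_i|\leq r$, this division agrees with every nonzero label, because $4r<d$.  With probability at least $1/4$ we
thus obtain a cut of size at least $C^*-\eta\ell$.  Accepting when its size is at least $k-\eta\ell$ solves the NP-hard problem
with one-sided error. \qed

\section{Examples}
Table 1 lists the threshold for several families.  The entries for the gamma, Tweedie, geometric and two-point families follow
directly from (\ref{ac}).  For these, $m/v$ equals $\theta$, $(p-1)\theta$, $e^\theta-1$ and $3+e^\theta/w+2we^{-\theta}$
respectively.

\begin{table}[ht]
\caption{The threshold $a_c$ for various conditional families.}
\begin{center}
\begin{tabular}{l|l|c}
\hline
Family & Specification & $a_c$\\
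\hline
exponential, gamma & $\mu(dx)=x^{p-1}dx$, $p>0$ & $0$\\
Tweedie, $p\geq 2$ & $m(\theta)=\{(p-1)\theta\}^{-1/(p-1)}$ & $0$\\
Tweedie, $1<p<2$ & $m(\theta)=\{(p-1)\theta\}^{-1/(p-1)}$ & $\infty$\\
self-decomposable & equation (\ref{sd}) & $0$\\
beta, with $x=-\log y$ & $\mu(dx)=(1-e^{-x})^{b-1}dx$, $b>0$ & $\max\{0,(1-b)/2\}$\\
positive geometric & counting measure on $\{1,2,\ldots\}$ & $0$\\
two-point & $\mu\{1\}=1$, $\mu\{2\}=w$ & $\max\{0,\log(2w)-6\}$\\
zero-inflated & $\mu\{0\}>0$ & $\infty$\\
\hline
\end{tabular}
\end{center}
\end{table}

If $\mu$ is a self-decomposable law on $[0,\infty)$, then (Sato, 1999, Section 15)
\begin{equation}
m(\theta)=c_0+\int_0^\infty e^{-\theta x}k(x)\,dx
\label{sd}
\end{equation}
with $c_0\geq 0$ and $k$ nonincreasing.  Hence $\theta m(\theta)=c_0\theta+\int_0^\infty e^{-u}k(u/\theta)\,du$ is
nondecreasing.

In the beta family, $e^{-X}$ has the ${\rm beta}(\theta,b)$ distribution, and $m$ has the form (\ref{sd}) with $c_0=0$ and
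$$k(x)=\frac{1-e^{-bx}}{1-e^{-x}}=e^{(1-b)x/2}\,\frac{\sinh(bx/2)}{\sinh(x/2)}.$$
For $b\geq 1$ this is nonincreasing, so $a_c=0$.  For $b<1$ put $s=\theta-(1-b)/2$.  The last ratio is decreasing in $x$, so
$s\,m(\theta)$ is nondecreasing for $s>0$, and $a_c\leq(1-b)/2$.  The same ratio is $b+O(x^2)$ near zero, which gives
$m/v=s+O(1/s)$ as $\theta\to\infty$.  Thus $a_c=(1-b)/2$.

Finally, if $a_c$ is finite then $(\theta-a_c)m(\theta)$ is positive and nondecreasing on $(a_c,\infty)$.  The integral of
$m=-(\log L)'$ then diverges at infinity, so $\mu\{0\}=L(\infty)=0$.  Adding an atom at zero to the exponential family, however
small, therefore moves its threshold from $0$ to $\infty$.

Theorem 1 has three limitations.  Algorithm B is approximate, with a cost logarithmic in $1/\epsilon$.  The constant
$K(\delta)$ grows like $\exp\{(1+o(1))\delta^2\}$, so we do not obtain the uniformity in $\delta$ that Yu (2009) achieved for two
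exponential variables.  The boundary case $a_i=a_c>0$ is not covered.  Away from that boundary, Theorems 1 and 2 reduce the
question to the univariate calculation (\ref{ac}).  Above $a_c$ the ordinary Gibbs sampler takes polynomially many steps at
every fixed interaction strength, and below $a_c$ no algorithm achieves this unless ${\rm NP}={\rm RP}$.

\end{document}
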